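\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathrel{\mathsf{R}}}
\newcommand{\init}{s_{\mathsf{init}}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\len}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\vol}{\mathsf{vol}}
\DeclareMathOperator*{\opt}{opt}

\title{Satisficing in Quantitative Games with Transition-Dependent Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The {\em satisficing problem} asks whether a player of a discounted-sum game
can keep the cost of every play below, or above, a rational threshold $v$.
Bansal, Chatterjee and Vardi solve it in time linear in the game graph when all
transitions share one integer discount factor. Their bound is also linear in the
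largest absolute cost $\mu$ and in the length of a periodic expansion of $v$.

This work lets every transition have its own positive rational discount factor,
of $b$ bits. We require that the {\em horizon} $H$, the largest discounted
length of a path, is finite. For games with integer costs and transition set
$E$, we solve satisficing exactly and deterministically in time
$\tO(|E|\cdot H\cdot b\cdot(b+\log\mu)+\len{v})$, where $\len{v}$ is the bit
length of $v$. This is near-linear when $H$ and $b$ are polylogarithmic. For the
same games, we solve satisficing together with a temporal goal given by a
deterministic parity automaton. This takes one run of the algorithm and two
parity games, each of size linear in the product of the game and the automaton.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

{\em Discounted sums} are a common way to account for costs and rewards in
planning and reactive synthesis. A designer often has a budget for this quantity
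and wants a controller that respects it against every environment. Bansal,
Chatterjee and Vardi~\cite{BCV21} formalize this as the {\em satisficing
problem} on a two-player game with states $V$, transitions $E$ and integer costs
of absolute value at most $\mu$. Their main theorem solves the problem in time
$\O((|V|+|E|)\cdot\mu\cdot n)$ when the discount factor $d$ is an integer. Here
$n$ is the length of an eventually periodic base-$d$ representation of the
threshold. The proof composes the game with a {\em comparator automaton}, and
so it also accommodates temporal goals.

A single integer factor is a strong assumption. It makes each step count at most
half as much as the previous one. It also excludes models whose actions differ
in duration or in risk of termination, and hence are discounted by different
amounts~\cite{Sha53,BH21}. Moreover, both $\mu$ and $n$ can be exponential in
the length of the input.

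Automata-based methods have not removed these restrictions. Comparators are not
$\omega$-regular for non-integer factors~\cite{BChV22}. The recent categorizer
automata of Bertrand et al.~\cite{BGRRV26} again need an integer factor and have
pseudo-polynomial size. Bansal, Kavraki, Vardi and Wells~\cite{BKVW22} treat
factors $1+2^{-k}$ with approximate comparators, which gives a sound but
incomplete algorithm.

Numerical methods accept more general factors, but their published bounds for
exact solutions are at least quadratic on sparse games. Value
iteration~\cite{ZP96} can need $\Omega(|V|)$ passes over the
transitions~\cite{BCV21}. The bound for strategy iteration with a fixed factor
is $\O(|E|\log|V|)$ iterations~\cite{HMZ13}. For one-player games, Madani,
Thorup and Zwick~\cite{MTZ10} use $\O(|V|\cdot|E|)$ operations. Recent
preprints give polynomial bounds that do not depend on the discount
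factor~\cite{LXF26}. The degrees in this line of work are large: an explicit
bound for the related mean-payoff games is $\O(|E|+|V|^{58.70})$~\cite{Com26}.

This work solves satisficing exactly when {\em every transition has its own
rational discount factor}. The running time is
\[
  \tO\big(|E|\cdot H\cdot b\cdot(b+\log\mu)+\len{v}\big)
\]
(Theorem~\ref{thm:main}). Here $b$ is the bit length of the factors, $\len{v}$
is the bit length of the threshold, and $H$ is the horizon, which must be
finite. If all factors are at least $d>1$, then $H\le d/(d-1)$. Individual
transitions may also be undiscounted, or have a factor below $1$. We know of no
earlier exact algorithm for transition-dependent factors that is subquadratic on
sparse games, even for bounded $H$.

We first reduce satisficing to finding the {\em tight} transitions, which are
those that attain the optimum in the Bellman equations
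(\textsection~\ref{Sec:Tight}). The difficulty is that the value of each state
may have $\Omega(|V|)$ bits, so we cannot afford to write all values down. We
therefore discard transitions in rounds of doubling precision
(\textsection~\ref{Sec:Clusters}). At precision $L$, the equations of the
surviving transitions have an {\em exact} common solution on every cluster whose
radius is a small multiple of $L/b$. Subtracting this solution removes all costs
inside the cluster. Long numbers are then needed only on cluster boundaries, and
the boundaries shrink as $L$ grows. What remains inside a cluster is a game whose
values are long products of different discount factors. We solve it by a second
precision-doubling procedure, which works with logarithms.

We then add temporal goals (\textsection~\ref{Sec:Temporal}). For games of
finite horizon and goals given by deterministic parity automata, the tight
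transitions can take the place of the comparator. The result is a sound and
complete algorithm that solves two parity games whose size does not depend on
costs, factors or threshold (Theorem~\ref{thm:temporal}).

Several ingredients come from earlier work. The closest in technique is the
exact shortest-path algorithm for rational weights of Karczmarz, Nadara and
Soko{\l}owski~\cite{KNS24}, which also combines levels of precision, clustering
and best rational approximations. We further use rescaling of
states~\cite{Vei69}, cost scaling~\cite{Gab85}, elimination of suboptimal
actions~\cite{Mac67}, ball growing~\cite{Awe85,AP90}, and Dijkstra's algorithm
for games~\cite{Kha08}. Discounted-sum games with parity conditions were studied
by Chatterjee, Henzinger, Otop and Velner~\cite{CHOV17}, and the idea of
optimizing first and serving the goal later goes back to them. Whether an
optimum is attained under a sure constraint has been studied in stochastic
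models~\cite{BRR17,YT26}, and \textsection~\ref{Sec:Temporal} is in the same
spirit.

In summary, satisficing takes time near-linear in the game graph for all short
rational discount factors with a short horizon. The factors need be neither
integral nor equal.

\section{Preliminaries}
\label{Sec:Prelims}

\subsection{Two-player graph games}

\paragraph{Arenas and parity games.}
An {\em arena} is a finite directed graph with states $V=V_0\uplus V_1$,
transitions $E$ and an initial state $\init$. Loops and parallel transitions are
allowed, and $e=(s,t)$ means that $e$ has source $s$ and target $t$. Every state
has an outgoing transition, so $m:=|E|\ge|V|$. Player Max picks the next
transition at states of $V_0$, and player Min at states of $V_1$. A {\em play} is
an infinite path from $\init$. A {\em strategy} maps histories to choices, and
it {\em ensures} a property if all plays consistent with it have the property.

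In a {\em parity game}, states have priorities, and the parity of the largest
priority seen infinitely often decides the winner. The states split into two
winning regions, and each player has a memoryless strategy that wins on their
whole region and stays in it. Safety and reachability games are solvable in
linear time~\cite{GTW02}.

\paragraph{Quantitative games.}
A {\em quantitative game} is an arena in which each transition $e$ has a cost
$\gamma_e\in\Z$ and a discount factor $d_e=p_e/q_e$. We fix integers $\mu\ge2$
and $b\ge1$ with $|\gamma_e|\le\mu$ and $p_e,q_e\in\{1,\dots,2^b\}$, and write
$\lambda_e=1/d_e$. For an infinite path $\pi=e_0e_1\dots$, let
\[
  \Lambda_i=\lambda_{e_0}\cdots\lambda_{e_{i-1}}\quad(\Lambda_0=1),
  \qquad
  \wt(\pi)=\sum_{i\ge0}\Lambda_i\gamma_{e_i}.
\]
The {\em horizon} $H$ is the supremum of $\sum_i\Lambda_i$ over all infinite
paths from all states. We assume throughout that $H<\infty$. In particular, the
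product of the $\lambda_e$ around any cycle is less than $1$. The games
of~\cite{BCV21} have $d_e=d$ for all $e$, and then $H=d/(d-1)$. Auxiliary games
in our proofs may have rational costs.

\subsection{Cost model and arithmetic}

We count bit operations on a random-access machine. Logarithms written $\log$
are binary. The notation $\tO$ hides factors polylogarithmic in $m$, in $H$, and
in the bit lengths involved. A {\em short float} is a floating-point number
whose mantissa and exponent have polylogarithmic length. We use three classical
facts.
\begin{description}
\item[(A1)] Integers of $\ell$ bits can be multiplied and divided in time
$\tO(\ell)$~\cite{SS71}. Hence a balanced product tree multiplies $j$ integer
$2\times2$ matrices with $\ell$-bit entries in time $\tO(j\ell)$.
\item[(A2)] Let $\alpha$ be a rational of $\O(\ell)$ bits. Then $\ln\alpha$ (if
$\alpha>0$) and $\exp\alpha$ (if $\alpha\le\O(\ell)$) can be computed to
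absolute error $2^{-\ell}$ in time $\tO(\ell)$~\cite{Bre76}.
\item[(A3)] Let $\alpha$ be a rational and $D$ a positive integer, both of
$\O(\ell)$ bits. At most one fraction with denominator at most $D$ is at
distance less than $1/(2D^2)$ from $\alpha$. In time $\tO(\ell)$ one can find
it or report that there is none~\cite{Sch71,WP03}.
\end{description}

\section{Satisficing via Tight Transitions}
\label{Sec:Tight}

This section reduces satisficing to finding the tight transitions of a game with
small numbers. \textsection~\ref{Sec:Values} defines the problem and the tight
transitions. \textsection~\ref{Sec:Walks} shows that these transitions suffice
to solve it. \textsection~\ref{Sec:Normal} removes large costs.

\subsection{Satisficing and values}
\label{Sec:Values}

\begin{definition}[Satisficing problem~\cite{BCV21}]
The input is a quantitative game, a threshold $v\in\Q$ written with $\len{v}$
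bits, and a relation $\mathsf{R}\in\{<,\le,>,\ge\}$. The satisficing player is
Min for $<$ and $\le$, and Max for $>$ and $\ge$. The question is whether this
player can ensure $\wt(\pi)\R v$.
\end{definition}

Our first step spreads the discounting evenly over the transitions.

\begin{lemma}
\label{lem:rescale}
In time $\tO(mHb)$, without knowing $H$, one can compute integers
$2\le h_s\le2H$ such that $1+\lambda_eh_t\le h_s$ for every transition
$e=(s,t)$.
\end{lemma}
\begin{proof}
Let $H_s$ be the supremum of $\sum_i\Lambda_i$ over paths from $s$. Then
$1+\lambda_eH_t\le H_s\le H$. Start with $h_s=1$ for all $s$. While some
$e=(s,t)$ violates its inequality, set $h_s:=\lceil1+\lambda_eh_t\rceil$. This
preserves $h_s\le2H_s$, so each state is raised at most $2H$ times. After a
raise, only the transitions entering that state need to be checked again. This
makes $\O(mH)$ checks. At the end $h_s>1$, because $s$ has an outgoing
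transition. \qed
\end{proof}

Let $h=\max_sh_s$ and $\bar\lambda=1-1/h$. Unrolling the inequalities gives
$H\le h\le2H$. The {\em rescaled game} gives $e=(s,t)$ the cost $\gamma_e/h_s$,
and replaces $\lambda_e$ by $\lambda_eh_t/h_s\le\bar\lambda$. Multiplying these
bounds along a path shows that, in the original game,
\begin{equation}
\label{eq:decay}
  \Lambda_i\le h\bar\lambda^{\,i}.
\end{equation}

Write $\opt$ for $\max$ at Max's states and $\min$ at Min's states. The
{\em Bellman equations} are
\[
  x_s=\opt_{e=(s,t)}(\gamma_e+\lambda_ex_t)\qquad(s\in V).
\]
Dividing $x_s$ by $h_s$ turns them into the equations of the rescaled game,
whose right-hand side is a contraction. So they have a unique solution $x$, the
vector of {\em values}. For $e=(s,t)$, let $\hat g_e=\gamma_e+\lambda_ex_t-x_s$.
The {\em slack} of $e$ is $g_e=|\hat g_e|$, and $e$ is {\em tight} if $g_e=0$.
Let $E^*$ be the set of tight transitions. Rescaling does not change $E^*$.

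Since $\Lambda_i\to0$, every infinite path $\pi=e_0e_1\dots$ from $s$ satisfies
the telescoping identity
\begin{equation}
\label{eq:telescope}
  \wt(\pi)=x_s+\sum_{i\ge0}\Lambda_i\hat g_{e_i}.
\end{equation}
We have $\hat g_e\le0$ on Max's transitions and $\hat g_e\ge0$ on Min's. Let
$W=x_{\init}$. By taking only tight transitions, Min ensures $\wt\le W$ and Max
ensures $\wt\ge W$. Thus $W$ is the {\em optimal cost}, and the answer to the
satisficing problem is yes iff $W\R v$.

We use four standard properties of games in which all
$\lambda_e\le\bar\lambda=1-1/h$. Each follows directly from the contraction
property and uniqueness of the solution. Note that $\bar\lambda^h\le1/2$.
\begin{description}
\item[(C1)] Deleting transitions that are not tight preserves the values.
\item[(C2)] Changing each cost by at most $\varepsilon$ changes each value by at
most $h\varepsilon$. In particular, $\norm{x}\le h\max_e|\gamma_e|$.
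\item[(C3)] Value iteration from $0$, with rounding error at most $\varepsilon$
per step, is within $\bar\lambda^N\norm{x}+h\varepsilon$ of $x$ after $N$ steps.
\item[(C4)] {\em Shifting} by a vector $y$ replaces $\gamma_e$ by
$\gamma_e+\lambda_ey_t-y_s$. It changes the values to $x-y$ and preserves all
slacks.
\end{description}

\subsection{Equations along walks}
\label{Sec:Walks}

Suppose that $\lambda_e=Q_e/P_e$ and $\gamma_e=R_e/P_e$, for integers with
$1\le P_e,Q_e\le2^\beta$ and $|R_e|\le R_{\max}$, where $R_{\max}\ge2$. The
input game has this form with $\beta=b$ and
$(P_e,Q_e,R_e)=(p_e,q_e,p_e\gamma_e)$. The {\em equation} of $e=(s,t)$ is
\[
  P_ez_s=Q_ez_t+R_e.
\]
It expresses either variable as an affine function of the other. A {\em walk} is
a path that may use transitions in both directions.

\begin{lemma}
\label{lem:walk}
Composing the equations along a walk of length $j$ from $c$ to $s$ gives an
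equation $Pz_s=Qz_c+R$ with integers $1\le P,Q\le2^{j\beta}$ and
$|R|\le j2^{j\beta}R_{\max}$. It can be computed in time
$\tO(j(\beta+\log R_{\max}))$. If all transitions of the walk have slack at most
$\varepsilon$, then $|Px_s-Qx_c-R|\le j2^{j\beta}\varepsilon$.
\end{lemma}
\begin{proof}
In either direction, a further step has an equation $P'z_{s'}=Q'z_s+R'$ with
$1\le P',Q'\le2^\beta$ and $|R'|\le R_{\max}$. The vector $x$ violates it by at
most $2^\beta\varepsilon$. The composed equation is
$PP'z_{s'}=QQ'z_c+(Q'R+PR')$, and $x$ violates it by at most
$Q'j2^{j\beta}\varepsilon+P2^\beta\varepsilon$. The bounds follow by induction.
Composition is a product of $2\times2$ matrices, so (A1) gives the time. \qed
\end{proof}

\begin{corollary}
\label{cor:gap}
Every value has denominator at most $2^{m\beta}$, and every non-zero slack is at
least $2^{-3m\beta}$. For the input game, given $E^*$, one can compute $W$ and
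solve the satisficing problem in time $\tO(m(b+\log\mu)+\len{v})$.
\end{corollary}
\begin{proof}
Follow tight transitions from $s$ until some state $c$ repeats. This takes at
most $m$ steps. Lemma~\ref{lem:walk} with $\varepsilon=0$ gives $(P-Q)x_c=R$ for
the cycle, and $P'x_s=Q'x_c+R'$ for the path leading to it. Here $P\ne Q$
because $H<\infty$. So $x_s$ has denominator at most $P'|P-Q|\le2^{m\beta}$, and
each slack has denominator at most $2^{(2m+1)\beta}$. For $s=\init$, the two
equations give $W$ as a fraction, which we compare with $v$. \qed
\end{proof}

\subsection{A normal form}
\label{Sec:Normal}

\begin{definition}[Normal form]
Let $h,\beta\ge2$ be integers with $h\le2^\beta$. A game is in
{\em $(h,\beta)$-normal form} if each transition is given by integers
$0<Q_e<P_e\le2^\beta$ and $|R_e|\le2^\beta$ with
$\lambda_e=Q_e/P_e\le\bar\lambda=1-1/h$ and $\gamma_e=R_e/P_e$.
\end{definition}

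By (C2), such a game has $\norm{x}\le2^{2\beta}$. The next lemma is proved in
Appendix~\ref{App:Scaling} by reading the costs one bit at a time.

\begin{lemma}
\label{lem:normal}
From a quantitative game, one can compute in time $\tO(mHb(b+\log\mu))$ a game
in $(h,\beta)$-normal form with $h\le2H$ and $\beta=\O(b+\log H)$. It has the
same states, a subset of the transitions, and the same set $E^*$.
\end{lemma}

\section{Satisficing via Clusters}
\label{Sec:Clusters}

This section finds the tight transitions of a game in $(h,\beta)$-normal form,
with at most $m$ transitions, in time $\tO(mh\beta^2)$.
\textsection~\ref{Sec:Local} shows that nearly tight equations have an exact
solution on each cluster of small radius. Subtracting that solution leaves an
{\em exit game}, which \textsection~\ref{Sec:Exit} solves.
\textsection~\ref{Sec:Doubling} uses exit games to double the precision, and
\textsection~\ref{Sec:Main} derives the main theorem.

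\subsection{Clusters and exact local solutions}
\label{Sec:Local}

Let $\kappa=6\lceil\log(3m)\rceil+5$ and $L_0=12\kappa\beta$. A {\em level} is a
number $L=\rho L_0$ with $\rho\in\{1,2,4,\dots\}$. Its {\em radius} is
$r=\kappa\rho$. Every level satisfies
\begin{equation}
\label{eq:level}
  L=12r\beta,\qquad 3r\le2^{r\beta},\qquad 2^L\ge2^{2\beta+10}m,\qquad
  (m/\rho)\cdot L=\tO(m\beta).
\end{equation}
The last identity says that we can afford an $L$-bit number on each of about
$m/\rho$ transitions.

Distances and trees below ignore the direction of edges. The following form of
ball growing is proved in Appendix~\ref{App:Balls}.

\begin{lemma}
\label{lem:partition}
Take a graph with at most $m$ vertices and at most $m$ edges, a set $A$ of
vertices, and an integer $\rho\ge1$. In time $\tO(m)$ one can partition the
vertices into {\em clusters} and find $A'\subseteq A$ such that:
\begin{enumerate}
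\item each cluster comes with a rooted spanning tree of depth at most
$\kappa\rho$;
\item at most $6m/\rho$ edges are {\em cut}, that is, join different clusters;
\item $|A'|\ge|A|/2$, and the cluster of each $s\in A'$ contains all vertices
within distance $\rho$ of $s$.
\end{enumerate}
\end{lemma}

A short closed walk gives an equation with small coefficients. Such an equation
cannot be nearly satisfied unless it has an exact solution nearby. This leads to
the following lemma.

\begin{lemma}
\label{lem:local}
Let $L$ be a level with radius $r$. Let $F$ be a set of transitions of slack at
most $2^{-L}$ in a game in normal form. Let $C$ be a set of states spanned by a
tree in $F$ with root $c$ and depth at most $r$. Suppose
$|\alpha-x_c|\le2^{-8r\beta}$, and let $D=2^{3r\beta}$.

Let $z_c$ be the fraction with denominator at most $D$ at distance less than
$1/(2D^2)$ from $\alpha$, or $0$ if there is none. Extend $z$ to $C$ by the
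equations of the tree. Then $z$ satisfies the equation of every transition of
$F$ with both ends in $C$.
\end{lemma}
\begin{proof}
Such a transition $e$ and the tree paths to its two ends form a closed walk at
$c$ of length at most $2r+1\le3r$. Let $(P-Q)z_c=R$ be the composed equation.
All steps are invertible, so $z$ satisfies the equation of $e$ iff $z_c$
satisfies this one. By Lemma~\ref{lem:walk} and~\eqref{eq:level},
\[
  |(P-Q)x_c-R|\le3r\cdot2^{3r\beta}\cdot2^{-L}\le2^{-8r\beta}.
\]
If $P=Q$, then the integer $R$ is $0$, and any $z_c$ is a solution. Otherwise
$R/(P-Q)$ has denominator at most $D$, and its distance from $\alpha$ is at most
$2\cdot2^{-8r\beta}<1/(2D^2)$. By uniqueness it equals $z_c$. \qed
\end{proof}

\subsection{Solving exit games}
\label{Sec:Exit}

\begin{definition}[Exit game]
An {\em exit game} has states divided between Max and Min, each with at least
one {\em move}. A move $e$ at $s$ is either an {\em inner move} $(s,t)$, with a
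multiplier $\lambda_e=Q_e/P_e$ for integers $0<Q_e<P_e\le2^\beta$, or an
{\em exit}, with a payoff $\tau_e\in\Q$. The value vector $\delta$ is the unique
solution of
\[
  \delta_s=\opt_{e\text{ at }s}\delta[e],\qquad
  \delta[e]=\begin{cases}
     \lambda_e\delta_t&\text{for an inner move }e=(s,t),\\
     \tau_e&\text{for an exit }e.
  \end{cases}
\]
The slack of a move $e$ at $s$ is $g'_e=|\delta[e]-\delta_s|$.
\end{definition}

With a common multiplier, each non-zero value would be a payoff times a power of
that multiplier, and could be stored as an exit and an exponent. With different
multipliers, it involves a product of up to $m$ different fractions. The next
theorem avoids forming these products.

\begin{theorem}
\label{thm:exit}
Take an exit game with at most $m$ moves, at most $k\le m$ exits, and a set of
at most $k$ {\em queried} states. Let $K\ge1$ be an integer such that the
numerators and denominators of all payoffs are at most $2^K$ in absolute value.
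In time $\tO(m\beta+kK)$ one can compute
\begin{enumerate}
\item the value of each queried state to absolute error $2^{-K}$, and
\item for each move $e$, a short float $\tilde g_e\ge0$ with
$\tilde g_e\le16g'_e$ and $g'_e\le16\tilde g_e+2^{-K}$.
\end{enumerate}
\end{theorem}

The proof takes the rest of this subsection. Note that all $|\delta_s|$ and
$|\delta[e]|$ are at most $2^K$.

\subsubsection{Signs and logarithms.}
Let $X$ be the set of states from which Max can force an exit with positive
payoff. It is found by solving a reachability game. Induction on the number of
steps needed gives $\delta_s>0$ on $X$.

Conversely, suppose some $s\notin X$ has $\delta_s>0$, and take one with
$\delta_s$ largest. A move at $s$ with $\delta[e]\ge\delta_s$ is either a
positive exit, or leads to a state of larger value and hence into $X$. Some move
at $s$ has this property if Max owns $s$, and all do if Min owns $s$. So
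$s\in X$, a contradiction.

The states of negative value are found symmetrically, so all signs are known. The
{\em positive part} consists of the states with $\delta_s>0$ and their moves with
$\delta[e]>0$. The {\em negative part} is defined likewise. It is handled in the
same way after negating the payoffs and exchanging the players.

On the positive part, let $\xi_s=-\ln\delta_s$. Give inner moves the
{\em length} $a_e=\ln(P_e/Q_e)$, and exits the length $a_e=-\ln\tau_e$. Put
$\xi[e]=a_e+\xi_t$ for an inner move $e=(s,t)$, and $\xi[e]=a_e$ for an exit.
Then
\begin{equation}
\label{eq:length}
  \xi_s=\min_{e\text{ at }s}\xi[e]\ \text{ if Max owns $s$},\qquad
  \xi_s=\max_{e\text{ at }s}\xi[e]\ \text{ if Min owns $s$}.
\end{equation}
The {\em log-slack} of a move $e$ at $s$ is $\sigma_e=|\xi[e]-\xi_s|$. For
distinct positive integers $P$ and $Q$,
\begin{equation}
\label{eq:logsep}
  |\ln(P/Q)|\ge1/\max(P,Q).
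\end{equation}
In particular, inner moves have length at least $2^{-\beta}$.

\begin{lemma}
\label{lem:stable}
Let $\xi$ and $\xi'$ solve systems of the form~\eqref{eq:length} on the same set
of at most $m$ moves, for lengths that differ by at most $\eta$ on each move.
Suppose that all inner lengths are positive in both systems, or that the inner
moves form an acyclic graph. Then $\norm{\xi-\xi'}\le m\eta$, and the log-slacks
in the two systems differ by at most $3m\eta$.
\end{lemma}
\begin{proof}
In the first case, list the states by increasing $\xi$. In the second, list them
so that targets precede sources. In both cases, a move at $s$ with
$\xi[e]\le\xi_s$ is an exit or leads to an earlier state. This applies to a
minimizing move if Max owns $s$, and to all moves if Min owns $s$. By induction,
the $i$-th state has $\xi'_s\le\xi_s+i\eta$. Exchanging the two systems gives the
other inequality. Log-slacks then differ by at most $(2m+1)\eta$. \qed
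\end{proof}

\subsubsection{Records.}
A {\em record} at level $\ell$ is a set $S$ of moves of the positive part with
two properties. First, $\sigma_e\le2^{-\ell}$ for all $e\in S$. Second, every
other move of the positive part has $\sigma_e>0$, and comes with a short float
within a factor $4$ of $\sigma_e$. Thus $S$ contains all moves of log-slack $0$,
and $\xi$ still solves~\eqref{eq:length} when the moves are restricted to $S$.

We obtain records by the following {\em pruning rule}. Let $S$ be a record or
the set of all moves of the positive part, and let $\eta=2^{-3\ell}$ for a level
$\ell$. Suppose that for each $e\in S$ we know a short float
$\tilde\sigma_e\in[\sigma'_e,2\sigma'_e]$, where
$|\sigma'_e-\sigma_e|\le3m\eta$. Remove $e$ from $S$ iff
$\tilde\sigma_e>12m\eta$.

A removed move has $\sigma'_e>6m\eta$, so
$\tilde\sigma_e/4\le\sigma_e\le2\tilde\sigma_e$. A remaining move has
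$\sigma_e\le15m\eta\le2^{-2\ell}$. The result is therefore a record at level
$2\ell$, and hence also at level $\ell$.

\begin{lemma}
\label{lem:firstrecord}
In time $\tO(m\beta+kK)$ one can compute a record at level $L_0$, and every
$\xi_s$ to absolute error $2^{-L_0}$.
\end{lemma}
\begin{proof}
Using (A2), round each length to a multiple of $\eta=2^{-3L_0}$, with error at
most $\eta$. Inner lengths stay positive. We solve the rounded system exactly by
Dijkstra's algorithm for games~\cite{Kha08}, as follows.

Keep a priority queue of moves with keys $\xi'[e]$, which initially holds the
exits. Repeatedly remove a move of least key. Suppose its source is an unsettled
state of Max, or a state of Min all of whose other moves have been removed. Then
settle the source with this key and insert the moves that enter it.

Every state is eventually settled. Otherwise, take an unsettled state $s$ with
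least $\xi_s$. Its moves with $\xi[e]\le\xi_s$ are exits or lead to settled
states. So they have all been removed, and this settles $s$. Keys are removed in
non-decreasing order, so the result $\xi'$ solves the rounded system.

All keys have $\tO(\beta)$ bits, so we can afford to compute all rounded
log-slacks $\sigma'_e$. Lemma~\ref{lem:stable} and the pruning rule finish the
proof. \qed
\end{proof}

At higher levels we can no longer store a number at each state. Instead, most
states will point to a number stored elsewhere.

\begin{lemma}
\label{lem:nextrecord}
Given a record at level $\ell$, one can compute a record at level $2\ell$ in
time $\tO(m\beta+k(K+\ell))$. In the same time one obtains $\xi_s$ to absolute
error $2m\cdot2^{-3\ell}$ for each queried state of the positive part.
\end{lemma}
\begin{proof}
Let $S$ be the record, and let $\ell=\rho L_0$, $r=\kappa\rho$ and
$\eta=2^{-3\ell}$. An inner move $(s,t)\in S$ has
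$\xi_s\ge\xi_t+2^{-\beta}-2^{-\ell}>\xi_t$. So the inner moves of $S$ form an
acyclic graph. Partition it by Lemma~\ref{lem:partition} with $A=\emptyset$. Call
a move of $S$ {\em special} if it is cut or is an exit. There are at most
$k+6m/\rho$ special moves.

{\em Removing the lengths inside clusters.}
Let $\phi$ be $0$ at each root, and extend it so that $\phi_s=a_e+\phi_t$ for
every tree move $e=(s,t)$. Define the {\em reduced length} of an inner move
$e=(s,t)$ as $a_e+\phi_t-\phi_s$, and that of an exit $e$ at $s$ as
$a_e-\phi_s$. Then $\xi-\phi$ solves~\eqref{eq:length} for the reduced lengths,
with the same log-slacks.

We claim that every non-special move $e\in S$ has reduced length $0$. The move
$e$ and two tree paths form a closed walk of at most $3r$ moves. The reduced
length of $e$ is the sum of the lengths $a_f$ on this walk, signed by direction.
So it equals $\ln(P/Q)$ for integers $1\le P,Q\le2^{3r\beta}$. Since the walk is
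closed, the sum is unchanged if each $a_f$, for $f=(s,t)$, is replaced by
$a_f+\xi_t-\xi_s$. Hence $|\ln(P/Q)|\le3r\cdot2^{-\ell}<2^{-3r\beta}$. By
\eqref{eq:logsep}, $P=Q$, which proves the claim.

Each $\phi_s$ is the logarithm of a product of at most $r$ multipliers and
inverse multipliers. By (A1) and (A2), it can be computed to $\O(\ell)$ bits in
time $\tO(\ell)$. We do this only at queried states and at the ends of special
moves. We then round the reduced length of each special move to a multiple of
$\eta$, with error at most $\eta$.

{\em Solving the rounded system.}
Let $\xi'$ be the solution of this acyclic system. For each special move $e$ we
store the number $\xi'[e]$, called its {\em label}. It has $\tO(\ell)$ bits. For
every state $s$ and every move $e$, we store a pointer to a label equal to
$\xi'_s$ or $\xi'[e]$, respectively. The labels are kept in a balanced search
tree with subtree sizes. An insertion takes time $\tO(\ell)$. Two stored labels
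are compared by their ranks in time $\tO(1)$.

Process the states so that targets precede sources. A non-special move has
reduced length $0$, so it copies the pointer of its target. A special move
computes its label by at most one addition and inserts it. The state then takes
the pointer of least or greatest rank among its moves.

{\em Estimating the log-slacks.}
Each $\sigma'_e=|\xi'[e]-\xi'_s|$ is a difference of two labels, hence a sum of
consecutive gaps in the sorted list of labels. Compute each gap exactly, round
it up to a short float, and build a segment tree for range sums. All terms are
non-negative. So mantissas of $\O(\log(2m))$ bits and upward rounding give
$\tilde\sigma_e\in[\sigma'_e,2\sigma'_e]$, in time $\tO(1)$ per move.

By Lemma~\ref{lem:stable}, the pruning rule now yields a record at level $2\ell$.
For a queried state we output $\xi'_s+\phi_s$, with $\phi_s$ computed to error
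$\eta$. The total time is $\tO(m+kK+(k+m/\rho)\ell)$, which is as claimed
by~\eqref{eq:level}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exit}]
On each of the two parts, apply Lemma~\ref{lem:firstrecord}. Then apply
Lemma~\ref{lem:nextrecord} for $\ell=L_0,2L_0,\dots$, up to and including the
first level $\ell\ge K$. These levels are at most $\max(L_0,2K)$ and $k\le m$, so
the total time is $\tO(m\beta+kK)$. Let $\ell$ now be the last level. We describe
the output for the positive part; the negative part is symmetric.

For a queried state, the error $2m\cdot2^{-3\ell}$ in $\xi_s$ causes an error of
at most $2^K\cdot4m\cdot2^{-3\ell}\le2^{-K-1}$ in $\exp(-\xi_s)$. Evaluating the
exponential to error $2^{-K-1}$ proves Item~1. States in neither part have value
$0$.

For Item~2, Lemma~\ref{lem:firstrecord} gives short floats within a factor $2$ of
all $|\delta_s|$ and $|\delta[e]|$. A move $e$ at $s$ that is in neither part has
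$g'_e=|\delta_s|+|\delta[e]|$, and we add the two estimates. A move of the
positive part has
\[
  g'_e=\max(\delta_s,\delta[e])\cdot\big(1-\exp(-\sigma_e)\big),
\]
and the last factor lies between $\frac12\min(1,\sigma_e)$ and
$\min(1,\sigma_e)$. If $e$ is not in the final record, we know $\sigma_e$ within
a factor $4$, and hence $g'_e$ within a factor $16$. If $e$ is in the final
record, then $g'_e\le2^{K-2\ell}\le2^{-K}$, and we output $\tilde g_e=0$. \qed
\end{proof}

\subsection{Doubling the precision}
\label{Sec:Doubling}

We return to a game in $(h,\beta)$-normal form. A set $F$ of transitions is
{\em valid} at level $L$ if $E^*\subseteq F$ and all transitions in $F$ have
slack at most $2^{-L}$. Fix such a set, and let $L=\rho L_0$ and $r=\kappa\rho$.

Apply Lemma~\ref{lem:partition} to the graph $(V,F)$ repeatedly. Start with
$A=V$, and replace $A$ by $A\setminus A'$ after each application, until $A$ is
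empty. This gives partitions $\Pi_1,\dots,\Pi_J$ with $J\le1+\log m$. Each state
$s$ has an index $j(s)$ such that its cluster in $\Pi_{j(s)}$ contains all states
within distance $\rho$ of $s$.

A {\em port} is the target of a transition of $F$ that is cut by some $\Pi_j$.
The number of such transitions, and hence of ports, is at most
$k:=\min(m,\lfloor6Jm/\rho\rfloor)$.

Let $y$ assign a number to each port. Take the Bellman equations on $F$, and
replace the term of each transition $e=(s,t)$ cut by $\Pi_j$ with the constant
$\gamma_e+\lambda_ey_t$. Let $\Phi_j(y)$ be the unique solution. The next lemma
shows that evaluating these maps does the work of $\rho$ steps of value
iteration.

\begin{lemma}
\label{lem:contract}
Let $\Delta\ge0$ satisfy $|y_t-x_t|\le\Delta$ at all ports $t$. Then
$\norm{\Phi_j(y)-x}\le\Delta$ for every $j$, and
$|\Phi_{j(s)}(y)_s-x_s|\le\bar\lambda^\rho\Delta$ for every state $s$.
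\end{lemma}
\begin{proof}
Let $\varepsilon_s=|\Phi_j(y)_s-x_s|$. By (C1), $x$ solves the Bellman equations
on $F$. Assign to each transition $(s,t)\in F$ the number $\Delta$ if it is cut,
and $\varepsilon_t$ otherwise. Then $\varepsilon_s$ is at most $\bar\lambda$
times the largest number assigned to a transition leaving $s$. Applying this
where $\varepsilon_s$ is largest gives the first claim. If $j=j(s)$, no path of
$\rho$ transitions of $F$ from $s$ contains a cut transition. So the inequality
can be applied $\rho$ times. \qed
\end{proof}

\begin{lemma}
\label{lem:double}
From a set valid at level $L$, one can compute a set valid at level $2L$ in time
$\tO(mh\beta^2)$.
\end{lemma}
\begin{proof}
{\em Local solutions.}
For a cluster with root $c$, follow arbitrary transitions of $F$ from $c$ for
$2hL$ steps. Let $\alpha$ be the discounted cost of this finite path, rounded to
a multiple of $2^{-L}$. Telescoping as in~\eqref{eq:telescope} gives
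\[
  |\alpha-x_c|\le h2^{-L}+\bar\lambda^{2hL}\norm{x}+2^{-L}
  \le(h+2)2^{-L}\le2^{-8r\beta}.
\]
So, for each $j$, Lemma~\ref{lem:local} defines a vector $z^j$ that satisfies the
equations of all transitions of $F$ not cut by $\Pi_j$. By
Lemma~\ref{lem:walk}, its entries are fractions of $\O(L)$ bits.

We compute $z^j_s$ only when $s$ is a port or the source of a cut transition. One
entry takes time $\tO(hL\beta)$: we find $\alpha$ by (A1), find $z_c$ by (A3),
and compose the equations along the tree. There are at most $2Jk$ such entries.
By~\eqref{eq:level}, they take time $\tO(mh\beta^2)$ in total.

{\em Evaluating $\Phi_j$.}
A transition $e=(s,t)\in F$ that is not cut satisfies
\[
  \gamma_e+\lambda_e\Phi_j(y)_t-z^j_s=\lambda_e\big(\Phi_j(y)_t-z^j_t\big).
\]
Hence $\Phi_j(y)-z^j$ is the value vector of an exit game. Its inner moves are
the transitions of $F$ that are not cut. Each cut transition $e=(s,t)$ becomes an
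exit with payoff $\gamma_e+\lambda_ey_t-z^j_s$.

Suppose the entries of $y$ have $\O(L)$ bits. Then Theorem~\ref{thm:exit}
applies with the ports as queried states and with some $K=\O(L)$, which we take
to be at least $5L+1$. One call takes time $\tO(m\beta+kL)=\tO(m\beta)$.

{\em Iterating on the ports.}
Start with $y=0$. One {\em pass} simultaneously replaces each $y_t$ by a multiple
of $2^{-5L}$ that is within $2^{-5L}$ of $\Phi_{j(t)}(y)_t$. This takes $J$
calls. By Lemma~\ref{lem:contract}, a pass turns an error bound $\Delta$ into
$\bar\lambda^\rho\Delta+2^{-5L}$. The initial error is at most $2^{2\beta}$. So
the error never exceeds $2^{2\beta}+1$, and the entries of $y$ keep $\O(L)$ bits.

Perform $5hL_0$ passes. Since $\bar\lambda^{5hL_0\rho}\le2^{-5L}$, the final
error is at most $(2^{2\beta}+h)2^{-5L}\le2^{-4L}$. The passes take time
$\tO(hL_0\cdot m\beta)=\tO(mh\beta^2)$.

{\em Discarding transitions.}
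Call Theorem~\ref{thm:exit} once more, for $\Pi_1$ and the final $y$. By
Lemma~\ref{lem:contract}, the slacks in this exit game satisfy
$|g'_e-g_e|\le2\cdot2^{-4L}$ for all $e\in F$. Keep $e$ iff
$\tilde g_e\le2^{-3L}$. A tight transition has
$\tilde g_e\le32\cdot2^{-4L}\le2^{-3L}$, so it is kept. A kept transition has
\[
  g_e\le16\cdot2^{-3L}+2^{-K}+2\cdot2^{-4L}\le2^{-2L}.
\]
So the kept transitions form a set valid at level $2L$. \qed
\end{proof}

\subsection{Worst-case complexity of satisficing}
\label{Sec:Main}

\begin{theorem}
\label{thm:main}
Let $G$ be a quantitative game with integer costs of absolute value at most
$\mu$, with transition-dependent discount factors whose numerators and
denominators lie in $\{1,\dots,2^b\}$, and with finite horizon $H$. Let $v\in\Q$
and $\mathsf{R}\in\{<,\le,>,\ge\}$. In time
\[
  \tO\big(|E|\cdot H\cdot b\cdot(b+\log\mu)+\len{v}\big),
\]
a deterministic algorithm
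\begin{enumerate}
\item computes all tight transitions, and hence memoryless strategies for both
players that are optimal from every state;
\item computes the optimal cost $W$ exactly;
\item solves the satisficing problem for $v$ and $\mathsf{R}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Bring $G$ into $(h,\beta)$-normal form by Lemma~\ref{lem:normal}. By (C3),
$\O(hL_0)$ steps of value iteration on $\O(L_0)$-bit numbers give the values to
error $2^{-L_0-2}$. This takes time $\tO(mh\beta^2)$. Keep the transitions whose
slack, evaluated at these approximate values, is at most $2^{-L_0-1}$. They form
a set valid at level $L_0$.

Apply Lemma~\ref{lem:double} until the level exceeds $3m\beta$. This takes at
most $\lceil\log m\rceil$ rounds. By Corollary~\ref{cor:gap}, the final set is
$E^*$. Since $h\le2H$ and $\beta=\O(b+\log H)$, these steps take time
$\tO(mHb^2)$. Items~2 and~3 follow by applying Corollary~\ref{cor:gap} to $G$.
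\qed
\end{proof}

\paragraph{Remarks on fixed discount factors.}
Suppose the factors come from a fixed finite set of rationals greater than $1$.
Then $H$ and $b$ are constants, and the bound is $\tO(|E|\log\mu+\len{v})$. For
one fixed integer factor, the bound of~\cite{BCV21} is
$\O(|E|\cdot\mu\cdot n)$. Thus the dependence on $\mu$ becomes logarithmic, and
the factor $n$ is replaced by an additive term for reading the threshold. When
$\mu\cdot n$ is very small, the bound of~\cite{BCV21} remains better by
polylogarithmic factors.

\section{Adding Temporal Goals}
\label{Sec:Temporal}

We now ask the satisficing player to ensure a temporal goal as well. This section
shows that, once the tight transitions are known, the rest of the problem is
qualitative.

Let the states of $G$ carry labels, and let the goal be given by a complete
deterministic parity automaton $\A$ over these labels, with $|\A|$ states.
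{\em Satisficing with a temporal goal} asks for one strategy which ensures both
that $\wt(\pi)\R v$ and that $\A$ accepts the labels of $\pi$. We may assume that
the satisficing player is Min. Otherwise we negate the costs and the threshold
and exchange the players.

Form the synchronized product of $G$ and $\A$. It takes its priorities from $\A$,
and its costs and discount factors from $G$. It has at most $M=|E|\cdot|\A|$
transitions and horizon at most $H$. Let $U$ be Min's winning region for the goal
alone. Max wins from every state outside $U$, whatever the history. So a strategy
that ensures the goal keeps the play in $U$. If the initial state is not in $U$,
the answer is no.

Otherwise, let $G_U$ be the quantitative game induced on $U$. Every state keeps a
transition, and Max has no transition that leaves $U$. Below, $x$, $W$, $h$ and
tightness refer to $G_U$. Define a parity game $G^*$ from $G_U$ as follows:
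\begin{itemize}
\item delete each transition of Min that is not tight;
\item redirect each transition of Max that is not tight to a new sink, which is
winning for Min.
\end{itemize}

\begin{lemma}
\label{lem:temporal}
Suppose the initial state is in $U$.
\begin{enumerate}
\item Every strategy of Min that ensures the goal allows a play of cost at least
$W$.
\item For every $\varepsilon>0$, from every $s\in U$, Min can ensure the goal and
cost less than $x_s+\varepsilon$.
\item Min can ensure the goal and cost at most $W$ iff Min wins $G^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, the strategy keeps the play in $G_U$. If Max takes only tight
transitions, then~\eqref{eq:telescope} gives cost at least $W$.

For Item~2, choose $N$ with $2\mu h^2\bar\lambda^N<\varepsilon$. Min takes tight
transitions during the first $N$ steps, and then follows a memoryless winning
strategy for the goal on $U$. This ensures the goal. If $t$ is the state after
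$N$ steps, then $\sum_{i<N}\Lambda_i\gamma_{e_i}+\Lambda_Nx_t\le x_s$. Both $x_t$
and the cost of the rest of the path are at most $\mu h$ in absolute value.
By~\eqref{eq:decay}, the total cost is at most
$x_s+2\mu h\Lambda_N<x_s+\varepsilon$.

For Item~3, suppose first that Min wins $G^*$. Min follows a memoryless winning
strategy of $G^*$ as long as Max takes tight transitions. If Max does so forever,
then the goal holds and the cost is $W$. Otherwise, let $e$ be the first
transition that is not tight, taken at step $i$. By Corollary~\ref{cor:gap},
$\hat g_e\le-\varepsilon_0$, where $\varepsilon_0=2^{-3Mb}$. From the target of
$e$, Min uses Item~2 with $\varepsilon=2^{-b}\varepsilon_0$. The goal holds.
Since $\lambda_e\le2^b$, the cost is less than
$W-\Lambda_i\varepsilon_0+\Lambda_i\lambda_e\varepsilon\le W$.

Conversely, let a strategy of Min ensure the goal and cost at most $W$. It keeps
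the play in $G_U$. After a consistent history made of tight transitions only, it
must choose a tight transition. If it did not, Max could take tight transitions
from then on, and~\eqref{eq:telescope} would give a cost above $W$. So the
strategy can be used in $G^*$. There, every consistent play reaches the sink or
satisfies the goal. \qed
\end{proof}

\begin{theorem}
\label{thm:temporal}
Let $G$, $v$ and $\mathsf{R}$ be as in Theorem~\ref{thm:main}, and let $\A$ be a
deterministic parity automaton. Let $M=|E|\cdot|\A|$.
\begin{enumerate}
\item Given the product of $G$ and $\A$, satisficing with the goal $\A$ is
decided in time $\tO(M\cdot H\cdot b\cdot(b+\log\mu)+\len{v})$, plus the time to
solve at most two parity games. Each has at most $|V|\cdot|\A|+1$ states and
$M+1$ transitions.
\item If $\A$ is a safety or co-safety automaton, this time bound also covers the
two games.
\item If the answer is yes, some winning strategy needs only the state of $\A$, a
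constant number of modes, and a counter with range
$\O(H\cdot(Mb+\len{v}+\log(\mu H)))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute $U$ with one parity game, and answer no if it misses the initial state.
Otherwise apply Theorem~\ref{thm:main} to $G_U$ and use
Lemma~\ref{lem:temporal}. The answer is yes if $W<v$. It is no if $W>v$, or if
$W=v$ and the relation is strict. In the remaining case, it is yes iff Min wins
$G^*$. This proves Item~1.

For Item~2, both games are then safety games or both are reachability games, so
they are solved in linear time.

For Item~3, if $W<v$ then $v-W\ge2^{-Mb-\len{v}}$ by Corollary~\ref{cor:gap}. So
the strategies of Lemma~\ref{lem:temporal} are needed only for
$\varepsilon\ge2^{-\O(Mb+\len{v})}$. They count up to $N$, and
$N=\O(H\cdot(Mb+\len{v}+\log(\mu H)))$ suffices. \qed
\end{proof}

Parity games cannot be avoided here, since they are the special case in which all
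costs are $0$. The corresponding game in~\cite{BCV21} is larger by a factor of
order $\mu\cdot n$ and requires one integer discount factor. For the factors
$1+2^{-k}$ of~\cite{BKVW22}, the horizon is $2^k+1$, and
Theorem~\ref{thm:temporal} gives an algorithm that is complete as well as sound.

\section{Concluding remarks}

This work solves satisficing exactly for games of finite horizon in which each
transition has its own rational discount factor. When the factors are short and
the horizon is polylogarithmic, the running time is near-linear in the game graph
and logarithmic in the costs. The same computation gives optimal strategies, and
it combines with temporal goals at the price of two parity games.

Some limitations remain. The bound is linear in $H$, which can be exponential in
the length of the input, and it is quadratic in $b$. It does not cover the
requirement that the cost {\em equal} the threshold. We have not implemented the
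algorithm or tried to minimize its logarithmic factors. It would be interesting
to know whether, for bounded horizon, a near-linear number of arithmetic
operations suffices regardless of the size of the numbers.

\appendix

\section{Reduction to normal form}
\label{App:Scaling}

\begin{proof}[of Lemma~\ref{lem:normal}]
The rescaled game of \textsection~\ref{Sec:Values} is described by $P_e=p_eh_s$,
$Q_e=q_eh_t$ and $R_e=p_e\gamma_e$ for $e=(s,t)$. Let $x$ be its value vector. It
remains to make the numerators $R_e$ small.

Let $B=b+\lceil\log\mu\rceil$, so that $|R_e|\le2^B$, and let
$R^j_e=\lfloor R_e/2^j\rfloor$. For $j=B,B-1,\dots,0$ we construct a set
$F\supseteq E^*$ and an integer vector $y$ such that
\[
  \norm{y-2^{-j}x}\le3h
  \qquad\text{and}\qquad
  |\bar R_e|\le7hP_e\ \text{ for all }e\in F,
\]
where $\bar R_e=R^j_e+Q_ey_t-P_ey_s$. The algorithm stores only $F$ and the
numbers $\bar R_e$, and never stores $y$. For $j=B$, take $F=E$ and $y=0$. The
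invariant holds by (C2) and because $|R^B_e|\le1$.

To pass from $j$ to $j-1$, let $R'_e=2\bar R_e+(R^{j-1}_e-2R^j_e)$. The term in
parentheses is one bit of $R_e$ in two's complement. The game on $F$ with
numerators $R'_e$ is the shift by $2y$ of the game on $F$ with numerators
$R^{j-1}_e$. By (C1), (C2) and (C4), its values are within $h$ of
$2^{-(j-1)}x-2y$.

The costs of this game are at most $15h$ in absolute value. By (C3),
$\O(h\log h)$ steps of value iteration, rounded to integers, give an integer
vector $w$ within $2h$ of its values. So the new vector $2y+w$ is within $3h$ of
$2^{-(j-1)}x$. The new numerators are $\bar R_e=R'_e+Q_ew_t-P_ew_s$.

A tight transition has $R_e+Q_ex_t-P_ex_s=0$, and therefore
\[
  |\bar R_e|\le1+3h(P_e+Q_e)\le7hP_e.
\]
So deleting from $F$ all transitions with $|\bar R_e|>7hP_e$ restores the
invariant.

Each of the $B$ rounds uses $\O(mh\log h)$ operations on numbers of
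$\O(b+\log h)$ bits. At $j=0$, the game on $F$ with numerators $\bar R_e$ is a
shift of the rescaled game restricted to $F$. By (C1) and (C4), its set of tight
transitions is $E^*$. It is in $(h,\beta)$-normal form for
$\beta=b+\lceil\log(7h^2)\rceil$. \qed
\end{proof}

\section{Construction of clusters}
\label{App:Balls}

\begin{proof}[of Lemma~\ref{lem:partition}]
Let $\vol(S)=\sum_{s\in S}(1+\deg s)$, with degrees taken in the whole graph. The
total volume is at most $3m$. We remove clusters one at a time, and keep a set
$Z$ of marked vertices, initially $A$. The invariant is that no vertex within
distance $\rho$ of a marked vertex, in the whole graph, has been removed.

Pick any remaining vertex $c$, and let $B_i$ be the ball of radius $i$ around $c$
in the remaining graph. Let $i\ge0$ be the least multiple of $3\rho$ with
\[
  \vol(B_{i+3\rho})\le2\vol(B_i)
  \qquad\text{and}\qquad
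  |Z\cap B_{i+3\rho}|\le2|Z\cap B_i|.
\]
The first condition fails at most $\log(3m)$ times, and the second at most
$1+\log m$ times. Hence $i+2\rho\le\kappa\rho$.

For $i+\rho\le j<i+2\rho$, the sets of edges between $B_j$ and
$B_{j+1}\setminus B_j$ are disjoint and lie inside $B_{i+3\rho}$. Choose $j$ for
which this set is smallest. It then has at most $2\vol(B_i)/\rho$ edges. Remove
$B_j$ as a cluster, with its breadth-first tree. Add $Z\cap B_i$ to $A'$, and
unmark all vertices of $B_{i+3\rho}$.

By the invariant, the $\rho$-neighborhood of each vertex added to $A'$ lies in
$B_{i+\rho}\subseteq B_j$. A vertex that stays marked was at distance more than
$i+3\rho$ from $c$ in the remaining graph, which contained its whole
$\rho$-neighborhood. That neighborhood therefore misses $B_j$, and the invariant
is preserved.

Every vertex of $A$ is unmarked at some step, and at least half of the vertices
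unmarked in a step join $A'$. So $|A'|\ge|A|/2$. A cut edge is counted when the
earlier of its two clusters is removed. The balls $B_i$ of different steps are
disjoint, so at most $6m/\rho$ edges are cut. Finally, each search stops at
radius $i+3\rho$ or when it runs out of vertices. It takes time
$\tO(\vol(B_{i+3\rho}))=\tO(\vol(B_i))$, and these bounds sum to $\tO(m)$. \qed
\end{proof}

\end{document}
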